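# A Short Proof of the Facet Criterion for the Stochastic Single-Node Flow Polytope

Claude

*Autonomous unpublished manuscript*

Mildebrath, Gonzalez, Hemmati and Schaefer characterized the single-scenario valid inequalities that define facets of a full-dimensional stochastic single-node flow (SNF) polytope. This note derives both directions of their theorem from one dimension count. After a change of variables, the affine hull of the face in question is the product of the affine hull of its projection and a coordinate subspace. The proof uses only elementary linear algebra and gives the exact codimension of the face. It assumes only that capacities are positive and that every demand constraint can be satisfied strictly.

**Keywords:** stochastic mixed-integer programming, single-node flow polytope, facets, projection

## 1. Introduction and Background

The extensive form of a two-stage stochastic mixed-integer program (SMIP) has one first-stage vector $x$ and a recourse vector $y^\omega$ for each scenario $\omega$ in a finite set $\Omega$. Deterministic polyhedral theory, applied to one scenario at a time, supplies valid inequalities

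$$\alpha^{\mathrm T}x+\beta^{\mathrm T}y^\omega\ge\tau. \tag{F}$$

These remain valid for the extensive form, but they need not remain facet-defining.

Mildebrath, Gonzalez, Hemmati and Schaefer [5] studied this loss of strength for a stochastic version of the single-node flow (SNF) polytope [7]. Their main theorem [5, Theorem 1] gives two conditions that characterize when (F) defines a facet. Their proof starts from a list of affinely independent points showing that the polytope is full-dimensional. For sufficiency, it builds two more families of points and joins them by an averaging step and two lemmas on affine independence. Necessity is argued separately, using a projection theorem of Balas and Oosten [2]. The textbook indirect method for facet proofs [6, Chapter I.4] would avoid the averaging. In its usual form, however, it needs the affine hull of the polytope in advance and leaves necessity to a second argument.

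Karagoz, Mildebrath and Schaefer [3] later gave necessary and sufficient conditions for facet preservation in more general SMIPs. According to their abstract, they start from a single-scenario facet, whereas the theorem treated here starts from any valid inequality. I have not been able to examine their proofs, so the detailed comparison in this note is with [5].

The contributions of this note are the following:

1. It proves both directions of [5, Theorem 1] at once, by applying one short lemma twice. The proof needs no list of affinely independent points, no averaging, no projection theorem and no proof of full-dimensionality.
2. The same argument gives the exact codimension of the face. It also dispenses with one of the three standing assumptions of [5], and with the two families of inequalities excluded from the necessity statement there.

The ingredients are familiar. Replacing a flow by the slack in its variable upper bound is a standard device for SNF sets (see, e.g., Marchand and Wolsey [4]). The simple affine hulls of downward-closed sets are a classical reason for working with them (see Balas and Fischetti [1]). The one-coordinate perturbation in Lemma 1, with its step size, comes from [5, Appendix A], as does the estimate behind the first inclusion of that lemma. What is added here is the observation that these facts determine the whole affine hull, which makes the rest of the construction unnecessary.

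## 2. The Stochastic Single-Node Flow Polytope

Let $(N^+,N^-)$ be a partition of $N=\{1,\dots,n\}$. Each scenario $\ell\in\Omega$ has capacities $u_i^\ell$ and a demand $d^\ell$. Let $X^\ell$ consist of the points $(x,y^\ell)\in\{0,1\}^n\times\mathbb R^n$ with

$$0\le y_i^\ell\le u_i^\ell x_i\quad(i\in N),\qquad \sum_{i\in N^+}y_i^\ell-\sum_{i\in N^-}y_i^\ell\ge d^\ell. \tag{1}$$

Let $X(\Omega)$ consist of the points $(x,(y^\ell)_{\ell\in\Omega})$ with $(x,y^\ell)\in X^\ell$ for every $\ell$. The stochastic SNF polytope is $S(\Omega):=\operatorname{conv}X(\Omega)$. Its projection onto the coordinates $(x,y^\omega)$ is denoted by $P^\omega$, and is contained in the single-scenario polytope $S^\omega:=\operatorname{conv}X^\omega$.

Define the *spare capacity* of scenario $\ell$ by

$$r^\ell(x):=\sum_{j\in N^+}u_j^\ell x_j-d^\ell .$$

With $\mathbf 1$ the all-ones vector, the standing assumptions of [5] are that, for every $\ell\in\Omega$,

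$$u_i^\ell>0\quad\text{for all } i\in N, \tag{A1}$$

$$r^\ell(\mathbf 1)\ge u_j^\ell\quad\text{for all } j\in N^+, \tag{A2}$$

$$r^\ell(\mathbf 1)>0. \tag{A3}$$

Only (A1) and (A3) are used below.

The dimension of a set means the dimension of its affine hull, with $\dim\varnothing=-1$. A point is *tight* if it satisfies (F) with equality. If (F) is valid for a polytope $Q$, put

$$\operatorname{codim}_Q(\mathrm F):=\dim Q-\dim\{z\in Q\mid z\text{ is tight}\}.$$

Thus (F) is facet-defining for $Q$ exactly when this number is 1. If $Q=\operatorname{conv}Z$, then $Q$ may be replaced by $Z$ on the right-hand side. Indeed, by validity, a convex combination is tight exactly when all of its points with positive weight are tight.

## 3. Main Result and Corollary

Theorem 1 contains [5, Theorem 1], whose two conditions are unchanged.

**Theorem 1.** Assume (A1) and (A3), and fix $\omega\in\Omega$. Let (F) be valid for $S(\Omega)$, as it is whenever it is valid for $S^\omega$. Then (F) is facet-defining for $S(\Omega)$ if and only if the following two conditions hold:

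1. For every pair $(i,\ell)\in N\times(\Omega\setminus\{\omega\})$, some tight point of $X(\Omega)$ has $x_i=1$ and $r^\ell(x)>0$.
2. (F) defines a facet of $P^\omega$.

More precisely, if Condition 1 fails for exactly $k$ pairs $(i,\ell)$, then

$$\operatorname{codim}_{S(\Omega)}(\mathrm F)=\operatorname{codim}_{P^\omega}(\mathrm F)+k. \tag{2}$$

*Proof.* The complete argument is in Appendix A. □

**Remark 1.** The proof also covers the integer case of [5, Remark 1], in which the capacities and demands are integers and any subset of the recourse variables is required to be integer. For such data, the substitution (3) preserves the integrality of each coordinate in both directions. The step $\varepsilon$ in Lemma 1 is an integer, and the point with $x=\mathbf 1$ used in the proof of Theorem 1 is integral. No other change is needed.

The argument applies equally to inequalities that involve several scenarios, or none.

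**Corollary 1.** Assume (A1) and (A3), and let $\Omega_0\subseteq\Omega$. Theorem 1, including (2), holds for every valid inequality for $S(\Omega)$ in the variables $(x,(y^\omega)_{\omega\in\Omega_0})$. Here $\Omega\setminus\{\omega\}$ is replaced by $\Omega\setminus\Omega_0$, and $P^\omega$ by the projection of $S(\Omega)$ onto those variables.

*Proof.* In Appendix A, take $p=(x,(y^\omega)_{\omega\in\Omega_0})$ and $I=N\times(\Omega\setminus\Omega_0)$. The only properties of (F) used there are that it is a valid linear inequality and that it depends on $p$ alone. □

The case $\Omega_0=\varnothing$ gives [5, Corollary 1]. The next example shows how (2) measures the loss in dimension when a facet is not preserved.

**Example 1.** Take the instance of [5, Example 1], with $N=N^+=\{1,2,3,4\}$, $\Omega=\{1,2\}$, $u^1=(1,1,1,1)$, $u^2=(1.1,1.1,1.1,0.9)$ and $d^1=d^2=3$. The feasible vectors $x$ are those with at least three ones. Their convex hull is a four-dimensional simplex, and $\sum_i x_i\ge3$ defines one of its facets.

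At each of the four tight vectors, $r^1(x)=0$ and $r^2(x)>0$. With $\Omega_0=\varnothing$, Condition 1 therefore fails for exactly the four pairs $(i,1)$. Hence the inequality defines a face of $S(\Omega)$ of codimension $1+4=5$.

## 4. Conclusion and Future Work

Under (A1) and (A3), the facet criterion of [5] is the codimension-one case of identity (2): each pair that violates Condition 1 costs exactly one dimension. The proof relies on a linear change of variables that fixes $x$ and makes the recourse sets downward closed. It would be useful to know which other recourse structures admit such a change of variables.

## References

[1] E. Balas and M. Fischetti. On the monotonization of polyhedra. *Mathematical Programming*, 78(1):59–84, 1997.

[2] E. Balas and M. Oosten. On the dimension of projected polyhedra. *Discrete Applied Mathematics*, 87(1–3):1–9, 1998.

[3] A. Karagoz, D. Mildebrath, and A.J. Schaefer. Single-scenario facet preservation for stochastic mixed-integer programs. Preprint, Optimization Online, November 2024.

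[4] H. Marchand and L.A. Wolsey. The 0-1 knapsack problem with a single continuous variable. *Mathematical Programming*, 85:15–33, 1999.

[5] D. Mildebrath, V. Gonzalez, M. Hemmati, and A. Schaefer. Relating single-scenario facets to the convex hull of the extensive form of a stochastic single-node flow polytope. Manuscript, version of March 27, 2020. See optimization-online.org/2019/06/7264/.

[6] G.L. Nemhauser and L.A. Wolsey. *Integer and Combinatorial Optimization*. Wiley-Interscience, 1988.

[7] M.W. Padberg, T.J. Van Roy, and L.A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research*, 33(4):842–861, 1985.

## A. Proof of Main Result

Write $X:=X(\Omega)$, $p:=(x,y^\omega)$ and $I:=N\times(\Omega\setminus\{\omega\})$. For $(i,\ell)\in I$, replace the coordinate $y_i^\ell$ by

$$s_i^\ell:=\begin{cases}u_i^\ell x_i-y_i^\ell,& i\in N^+,\\ y_i^\ell,& i\in N^-.\end{cases} \tag{3}$$

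This change of variables is linear and invertible, and it fixes $p$. It therefore preserves dimensions and leaves (F) and $P^\omega$ unchanged. For $\ell\ne\omega$, the constraints (1) become

$$0\le s_i^\ell\le u_i^\ell x_i\quad(i\in N),\qquad \sum_{i\in N}s_i^\ell\le r^\ell(x). \tag{4}$$

Let $\pi(p,s):=p$. For $A\subseteq I$, let $\mathbb R^A$ be the subspace of $\mathbb R^I$ spanned by the unit vectors $e_{i\ell}$ with $(i,\ell)\in A$.

**Lemma 1.** Assume (A1). For any inequality of the form (F), let $T$ be the set of tight points of $X$. Let $A$ be the set of pairs $(i,\ell)\in I$ for which some point of $T$ has $x_i=1$ and $r^\ell(x)>0$. Then

$$\operatorname{aff}T=\operatorname{aff}(\pi T)\times\mathbb R^A,\qquad\text{and hence}\qquad \dim T=\dim\pi T+|A|.$$

*Proof.* "$\subseteq$" If $s_i^\ell\neq0$ at a point of $T$, then (4) forces $x_i=1$ and $r^\ell(x)>0$, so $(i,\ell)\in A$.

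"$\supseteq$" Let $(p,s)\in T$. Tightness depends only on $p$, so (4) shows that $(p,0)\in T$. If this point has $x_i=1$ and $r^\ell(x)>0$, then (4) also shows that $(p,\varepsilon e_{i\ell})\in T$ for $\varepsilon=\min\{u_i^\ell,r^\ell(x)\}>0$. Thus $\operatorname{aff}T$ contains $\pi T\times\{0\}$, and its direction space contains $(0,e_{i\ell})$ for every $(i,\ell)\in A$. □

*Proof of Theorem 1.* First apply Lemma 1 to the trivial inequality $0\ge0$, for which $T=X$. By (A1) and (A3), $X$ contains the point with $x=\mathbf 1$ whose flows, in every scenario, are at capacity on $N^+$ and zero on $N^-$. Since $r^\ell(\mathbf 1)>0$ for all $\ell$, this point gives $A=I$. Hence

$$\dim X=\dim\pi X+|I|.$$

Next apply Lemma 1 to (F) itself, for which $|A|=|I|-k$:

$$\dim T=\dim\pi T+|I|-k.$$

Subtracting gives

$$\dim X-\dim T=(\dim\pi X-\dim\pi T)+k.$$

This is (2), because $S(\Omega)=\operatorname{conv}X$, $P^\omega=\operatorname{conv}\pi X$, and $\pi T$ is the set of tight points of $\pi X$.

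Both terms on the right of (2) are nonnegative integers. If the first is 0, then all of $P^\omega$ is tight, so all of $S(\Omega)$ is tight and the left side is 0 as well. Therefore the left side equals 1 if and only if $k=0$ and $\operatorname{codim}_{P^\omega}(\mathrm F)=1$. These are Conditions 1 and 2. □
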